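# On the Exact Approximability of Many Submodular Objectives with Small Elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Any number of monotone submodular objectives can be approximated simultaneously within $1-1/e-\epsilon$ by a fractional point, whereas no ratio is possible when a set is required. We determine how the problem passes from one behavior to the other as the elements become small. Suppose that there are $m$ objectives, and that no element supplies more than a $1/W$ fraction of any target. When $(\ln m)/W$ is a constant, the optimal ratio under a matroid constraint is the solution $\alpha<1-1/e$ of
$$D(\alpha\,\|\,1-1/e)=\frac{\ln m}{W},$$
where $D$ is the binary relative entropy. We give an algorithm that attains this ratio and prove that every larger one is NP-hard. Under a cardinality constraint $k$ the same formula holds with $m/k$ in place of $m$. The algorithms use multiplicative weights that are attached to random sets, with a rate that changes over time.

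## 1 Introduction

Many selection problems ask for one set that is good for several submodular functions at once. The functions may describe scenarios in robust sensor placement [14], or groups that are to be treated fairly in influence maximization [17].

We begin with the definitions. Let $N$ be a ground set of size $n$, and write $f(j\mid S)=f(S+j)-f(S)$. A function $f:2^N\to\mathbb R_+$ is *monotone submodular* if $f(j\mid S)$ is non-negative and non-increasing in $S$. Its multilinear extension is $F(\mathbf x)=\mathbb E[f(R(\mathbf x))]$, where $R(\mathbf x)$ contains each $j$ independently with probability $x_j$. In the multiobjective problem we are given monotone submodular functions $f_1,\dots,f_m$, a target for each, and a matroid with polytope $P$. We seek an independent set that reaches an $\alpha$ fraction of every target.

The fractional version is well understood. If the targets can be met, the continuous greedy algorithm of Chekuri, Vondrák and Zenklusen [8] finds a point of $P$ that reaches a $1-1/e-\epsilon$ fraction of all of them. Chekuri, Jayram and Vondrák [6, Appendix A] derive this from multiplicative weight updates in continuous time. In their analysis $m$ appears only in an error term $(\ln m)/\eta$, and the rate $\eta$ may be taken as large as one likes. For sets, in contrast, Krause et al. [14] showed that every positive ratio is NP-hard.

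The difference comes from the size of the elements, which we measure by analogy with the width of a packing constraint [2, 6]. Scale the objectives so that
$$f_i(\emptyset)=0,\qquad f_i(\{j\})\le1\ \text{ for all } i,j,\qquad\text{and every target equals } W.$$
We call $W$ the *width*. Rounding a fractional solution gives $1-1/e-\epsilon$ once $W=\Omega(\epsilon^{-2}\log m)$, so the transition takes place at logarithmic width. We ask for its exact shape: what is the best ratio at a given width?

### 1.1 Our Results

The answer is governed by a simple experiment. Take $W$ items and cover each independently with probability $1-1/e$. The familiar ratio is the mean of this experiment. We show that a polynomial-time algorithm can also match the exponent of its lower tail, and cannot beat it. Let
$$D(\alpha\,\|\,p)=\alpha\ln\frac{\alpha}{p}+(1-\alpha)\ln\frac{1-\alpha}{1-p}.$$
An instance is *feasible* if some $\mathbf x^*\in P$ has $F_i(\mathbf x^*)\ge W$ for all $i$. This holds in particular if an independent set meets all the targets. The functions and the matroid are given by value and independence oracles.

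We start with general matroids.

**Theorem 1.** *Let $\alpha\in(0,1-1/e)$, $\epsilon\in(0,1)$ and $D=D(\alpha\,\|\,1-1/e)$. Given a feasible instance, an algorithm running in time $\mathrm{poly}(n,m,\frac1\epsilon,\log\frac1\alpha)$ returns a random independent set $S$ with*
$$\Pr[f_i(S)<\alpha W]\le\tfrac32e^{-WD}+\epsilon\qquad\text{for every } i.$$
*Moreover, an independent set with $f_i(S)\ge\alpha W$ for all $i$ can be found in randomized polynomial time if:*

- *$WD\ge\ln(2m)$, or*
- *the matroid is a partition matroid and $WD\ge\ln(5\Delta)$, where each objective shares a part with at most $\Delta$ objectives, itself included.*

Here two objectives share a part if each has an element of positive value in it.

Next consider a cardinality constraint, $P=\{\mathbf x\in[0,1]^N:\sum_jx_j\le k\}$. In this case we can tolerate far more objectives than a union bound permits. We also allow the budget to be scaled by a factor $T$.

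**Theorem 2.** *Let $T>0$, $\alpha\in(0,1-e^{-T})$ and $\epsilon\in(0,1]$. Given a feasible instance with cardinality constraint $k$, a randomized algorithm running in time $\mathrm{poly}(n,m,T)$ returns a set $S$ such that:*

- *$f_i(S)\ge\alpha W$ for all $i$, with probability one,*
- *and $|S|\le\lceil(1+\epsilon)Tk\rceil+Z$, where $Z\geq 0$ and $\mathbb E[Z]\le\frac{3e^T}{\epsilon^2}\,m\,e^{-W D(\alpha\|1-e^{-T})}$.*

Both exponents are optimal.

**Theorem 3.** *Fix $T\ge1$, $\alpha\in(0,1-e^{-T})$ and $c>D(\alpha\,\|\,1-e^{-T})$. It is NP-hard to distinguish between the following cases.*

- *YES: some set of at most $k$ elements has $f_i(S)=W$ for all $i$.*
- *NO: every set of at most $Tk$ elements has $f_i(S)<\alpha W$ for some $i$.*

*This holds for explicit coverage functions under either of two restrictions: (a) $W$ is any sufficiently large constant integer and $m\le ke^{cW}$; (b) $2m\le e^{cW}$.*

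As $\alpha$ goes from $0$ to $1-e^{-T}$, the quantity $D(\alpha\,\|\,1-e^{-T})$ decreases from $T$ to $0$. For $c\in(0,T)$, let $\alpha^*(c,T)$ be the point at which it equals $c$.

**Corollary 4.** *Fix $T\ge1$ and $c>0$.*

1. *Let $c<1$. On matroid instances with $2m\le e^{cW}$, the ratio $\alpha^*(c,1)$ is achievable and every larger constant is NP-hard.*
2. *Let $c<T$. On cardinality instances with $m\le ke^{cW}$, using $Tk$ elements, every fixed $\alpha<\alpha^*(c,T)$ is achievable and every fixed $\alpha>\alpha^*(c,T)$ is NP-hard, once $W$ exceeds a constant.*
3. *If $c\ge1$ in the first setting, or $c\ge T$ in the second, every positive constant ratio is NP-hard.*

We compare this with the earlier guarantees, writing $\alpha=1-1/e-\epsilon$. Spaeh and Miyauchi [17, Theorem 4.2] need $W\ge4\epsilon^{-2}\ln(2m)$ for a cardinality constraint. The best bound that we can derive from earlier work solves the relaxation by [6] or [8], and then applies the tail bound of Harvey and Olver [11] for pipage rounding. It needs $W\approx2(1-1/e)\epsilon^{-2}\ln m$. The table lists the required value of $W/\ln m$ for large $m$.

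| | $\alpha\to0$ | $\alpha=1/4$ | $\alpha=1/2$ | $\epsilon\to0$ |
|---|---|---|---|---|
| Spaeh and Miyauchi | 10.0 | 27.4 | 229 | $4/\epsilon^2$ |
| Relax and round | 3.16 | 8.66 | 72.4 | $1.26/\epsilon^2$ |
| This paper (optimal) | 1 | 3.31 | 27.6 | $0.465/\epsilon^2$ |

In the last column the bottom two rows differ by a factor of exactly $e$. The relaxation controls only the mean $(1-1/e)W$, and a Poisson variable with this mean has $e$ times the variance of the binomial one. To gain this factor, we choose the fractional point with the tail in mind.

For a cardinality constraint we also replace $\ln m$ by $\ln(m/k)$. This is impossible for general matroids of rank $k$, since one can raise the rank by adding worthless free elements. Our optimality claims concern constant $c$. We do not determine the lower-order term when $c$ tends to zero rapidly with the input size.

**Applications:** Suppose that each element has positive value for at most $s$ objectives, which is the analogue of column sparsity. Then $mW\le\sum_i\sum_jx_j^*f_i(\{j\})\le sk$. Hence, under a cardinality constraint, the width needs to grow only with $\ln s$, however many objectives there are.

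The bicriteria algorithm of [14] meets all the targets by enlarging the budget by a logarithmic factor. Corollary 4 gives the exact trade-off between the budget and the fraction reached when the enlargement is a constant.

**Other Related Work:** Without any assumption on the width, the ratio $1-1/e-\epsilon$ is known for constant $m$ by enumeration [8], and for a cardinality constraint when $k$ is sufficiently larger than $m$ [17, 19]. Bounds in terms of $\ln(m/\mathsf{OPT})$ or the sparsity, and the repair of violated constraints, are familiar for linear covering programs [7, 18]. Barman, Fawzi and Fermé [3] obtain tight ratios, expressed through Poisson variables, for a single concave coverage objective.

Several of our tools have precedents. Optimizing a Chernoff estimator directly is due to Young [20], and carrying such an estimator through pipage rounding is due to [11]. The random step of Algorithm 2 is that of Spaeh and Miyauchi [17], who also point out an analogy with balls and bins. Our reduction starts from Feige's theorem [9] and is in the spirit of derandomized graph products [1] and hitting sets for rectangles [15].

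## 2 Weights on sets - the continuous-time process

We first describe the weights, which are common to both algorithms, and then use them for matroids. Let $d_i(S)=W-f_i(S)$ be the *deficit* of objective $i$; it may be negative. Feasibility is used through the following consequence of submodularity and monotonicity. For every $S$ and $i$,
$$\sum_jx_j^*f_i(j\mid S)\ \ge\ \mathbb E\big[f_i(S\cup R(\mathbf x^*))\big]-f_i(S)\ \ge\ d_i(S).\tag{1}$$
Taking $S=\emptyset$ gives $W\le\sum_jx_j^*\le n$. In particular $|d_i(S)|\le n$.

### 2.1 The rate and the weights

Fix a horizon $T>0$, put $p=1-e^{-T}$, and let $\alpha\in(0,p)$. Define
$$\boxed{\ \eta(t)=\ln\Big(1+\frac{p-\alpha}{\alpha}\,e^t\Big),\qquad w_i(S,t)=\exp\Big(\eta(t)\,d_i(S)-\eta(T)(1-\alpha)W\Big).\ }\tag{2}$$

**Lemma 5.** *The function $\eta$ is positive, increasing and convex. Furthermore:*

*(i) $\eta'=1-e^{-\eta}$;*

*(ii) $e^{-t}\eta(t)$ is non-increasing;*

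*(iii) $(1-\alpha)\eta(T)-\eta(0)=D(\alpha\,\|\,p)$.*

*Proof.* Differentiation gives (i). It follows that $\eta'$ is positive and increasing. Also $\eta'\le\eta$, which gives (ii). For (iii), substitute $e^{\eta(0)}=\frac p\alpha$ and $e^{\eta(T)}=\frac p\alpha\cdot\frac{1-\alpha}{1-p}$. $\square$

Thus every weight starts at $w_i(\emptyset,0)=e^{-WD(\alpha\|p)}$. At the end, $w_i(S,T)>1$ exactly when $f_i(S)<\alpha W$.

The weights can be very large on rare sets, which would make their expectations expensive to estimate. We therefore work with
$$\phi_i(S,t)=\ln\big(1+w_i(S,t)\big).$$

**Lemma 6.** *For each $t$, the function $\phi_i(\emptyset,t)-\phi_i(\cdot,t)$ is monotone submodular. For every $S$,*
$$\sum_jx_j^*\big(\phi_i(S,t)-\phi_i(S+j,t)\big)\ \ge\ \frac{\partial\phi_i}{\partial t}(S,t).$$

*Proof.* Write $w=w_i(S,t)$, $\eta=\eta(t)$ and $g_j=f_i(j\mid S)\in[0,1]$. The function $\sigma(y)=\ln(1+e^y)$ is convex and increasing, and
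$$\phi_i(S,t)-\phi_i(S+j,t)=\sigma(\ln w)-\sigma(\ln w-\eta g_j).$$
This expression is non-negative and non-decreasing in both $w$ and $g_j$. Neither $w$ nor $g_j$ increases when $S$ grows, which proves the first claim.

For the second, use the concavity of the logarithm, and then the concavity of $g\mapsto1-e^{-\eta g}$ on $[0,1]$:
$$\ln(1+w)-\ln(1+we^{-\eta g_j})\ \ge\ \frac{w}{1+w}(1-e^{-\eta g_j})\ \ge\ \frac w{1+w}(1-e^{-\eta})\,g_j.$$
Multiply by $x_j^*$ and sum. By (1) and Lemma 5(i), the result is at least $\frac w{1+w}\,\eta'(t)\,d_i(S)$, which equals $\partial\phi_i/\partial t$. $\square$

### 2.2 The process for a matroid constraint

Take $T=1$, and let $\Phi_i(\mathbf x,t)=\mathbb E[\phi_i(R(\mathbf x),t)]$. We move $\mathbf x$ so that none of these potentials increases. For a direction $\mathbf y$, the rate of change of $\Phi_i$ is
$$\Lambda_i(\mathbf y;\mathbf x,t)=\mathbf y\cdot\nabla_{\mathbf x}\Phi_i(\mathbf x,t)+\frac{\partial\Phi_i}{\partial t}(\mathbf x,t).$$

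**Algorithm 1** Continuous greedy for the lower tail

```
1: procedure TAIL-GREEDY(f_1, ..., f_m, P, W, α):
2:     x(0) = 0
3:     for t ∈ [0,1] do
4:         v(t) = a minimizer of max_i Λ_i(y; x(t), t) over y ∈ P
5:         dx/dt = v(t)
6:     end for
7:     return S = randomized pipage rounding of x(1)
8: end procedure
```

**Lemma 7.** *For all $\mathbf x\in[0,1]^N$, $t\in[0,1]$ and $i$, we have $\Lambda_i(\mathbf x^*;\mathbf x,t)\le0$.*

*Proof.* Let $R=R(\mathbf x)$. Since $\phi_i$ is non-increasing in the set,
$$\frac{\partial\Phi_i}{\partial x_j}=\mathbb E[\phi_i(R+j,t)-\phi_i(R-j,t)]\le\mathbb E[\phi_i(R+j,t)-\phi_i(R,t)].$$
Now take the expectation of Lemma 6 with $S=R$. $\square$

Randomized pipage rounding [5] turns any $\mathbf x\in P$ into a random independent set $S$ in polynomial time. It does not look at the objective, and it satisfies $\mathbb E[g(S)]\ge\mathbb E[g(R(\mathbf x))]$ for every monotone submodular $g$.

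**Lemma 8.** *If $S$ is obtained from $\mathbf x\in P$ in this way, then $\Pr[f_i(S)<\alpha W]\le\Phi_i(\mathbf x,1)/\ln2$.*

*Proof.* By Lemma 6, $\mathbb E[\phi_i(S,1)]\le\Phi_i(\mathbf x,1)$. The variable $\phi_i(S,1)$ is non-negative, and it exceeds $\ln2$ when $f_i(S)<\alpha W$. Apply Markov's inequality. $\square$

In the idealized process, Lemma 7 gives $\Phi_i(\mathbf x(1),1)\le\Phi_i(\mathbf 0,0)\le e^{-WD}$, and Lemma 8 converts this into the desired tail bound. We now carry out the argument with finitely many steps.

#### 2.2.1 Implementation details

**Step size.** Let $L=\ln(2/\alpha)$, so that $L\ge\max\{1,\eta(1)\}$. The functions $\sigma',\sigma'',\eta',\eta''$ take values in $[0,1]$. Adding an element changes $\phi_i$ by an amount in $[-L,0]$, and $|\partial\phi_i/\partial t|\le n$. Hence
$$\Big|\frac{\partial^2\Phi_i}{\partial x_j\partial x_{j'}}\Big|\le L,\qquad\Big|\frac{\partial^2\Phi_i}{\partial x_j\partial t}\Big|\le2n,\qquad\Big|\frac{\partial^2\Phi_i}{\partial t^2}\Big|\le2n^2.$$
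So for $\mathbf v\in[0,1]^N$, the second derivative of $\Phi_i$ in the direction $(\mathbf v,1)$ is at most $7n^2L$.

We use $K=\lceil14n^2L/\epsilon\rceil$ steps of length $1/K$, holding the direction fixed within each step. For each $i$, the Taylor errors add up to at most $7n^2L/(2K)\le\epsilon/4$. The trajectory stays in $[0,1]^N$, and its endpoint is an average of points of $P$.

**Sampling.** At each step we estimate the $n+1$ first derivatives of every $\Phi_i$ to within $\epsilon/(8(n+1))$. Each is the mean of a variable bounded in absolute value by $\max\{L,n\}$. By Hoeffding's inequality, polynomially many samples make all the estimates accurate except with probability $\epsilon/4$.

We then solve line 4 with the estimated coefficients. This is a linear program over the matroid polytope with one extra variable and $m$ extra constraints, so it takes polynomial time. Each estimated $\Lambda_i$ is within $\epsilon/8$ of the true one throughout $P$. By Lemma 7, the chosen direction has $\Lambda_i\le\epsilon/4$ for all $i$. The final point therefore satisfies
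$$\Phi_i(\mathbf x,1)\le e^{-WD}+\epsilon/2\qquad\text{for all } i.\tag{3}$$
Given (3), Lemma 8 bounds the failure probability of objective $i$ by $\frac32e^{-WD}+\frac34\epsilon$. Adding the probability of an inaccurate estimate gives the tail bound in Theorem 1.

**Meeting all the objectives.** If $WD\ge\ln(2m)$, take $\epsilon=1/(8m)$. The probability that some objective fails is at most $7/8$. Success can be checked, so we repeat.

Now suppose that the matroid is a partition matroid and $WD\ge\ln(5\Delta)$. Take $\epsilon=1/(50m)$ and compute a point satisfying (3). Round the parts independently. The guarantee of pipage rounding, applied to one part at a time, shows that Lemma 8 still holds. The event $f_i(S)<\alpha W$ then has probability at most $0.32/\Delta<1/(e\Delta)$. It depends only on the parts in which $f_i$ has an element of positive value, so it shares a variable with at most $\Delta-1$ other events. The symmetric condition of the Lovász local lemma holds, and the algorithm of Moser and Tardos [16] finds an outcome avoiding all the events in expected polynomial time.

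This completes the proof of Theorem 1.

**Remark.** For the condition $WD\ge\ln(2m)$ it is enough to control $\sum_i\Phi_i$. Line 4 can then be replaced by a single linear optimization over $P$, as in the framework of [6].

## 3 Discretization for a cardinality constraint

Under a cardinality constraint we can build the set one element at a time, with no rounding. This lets us intervene when an objective falls behind.

### 3.1 A single step

For every $S$ there is a probability distribution $\mathbf y$ on $N$ with
$$\sum_jy_jf_i(j\mid S)\ge d_i(S)/k\qquad\text{for all } i.\tag{4}$$
Indeed, $\mathbf x^*/\|\mathbf x^*\|_1$ is one by (1). Such a distribution can be found by linear programming.

Call a sequence $0<\lambda_0\le\lambda_1\le\cdots$ *admissible* if $\lambda_{r+1}-\lambda_r\le(1-e^{-\lambda_{r+1}})/k$ for all $r$. By Lemma 5(i) and the convexity of $\eta$, the sequence $\eta(r\delta)$ is admissible whenever $0<\delta\le1/k$.

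**Lemma 9.** *Let $(\lambda_r)$ be admissible and $\mu>0$. Suppose that $f_i(j\mid S)\le\mu$ for all $j$. If $j$ is drawn from a distribution satisfying (4), then*
$$\mathbb E\big[\exp(\lambda_{r+1}d_i(S+j)/\mu)\big]\le\exp(\lambda_rd_i(S)/\mu).$$

*Proof.* Let $d=d_i(S)$ and $g=f_i(j\mid S)$. If $d\le0$, then $\lambda_{r+1}(d-g)\le\lambda_rd$ for every outcome. If $d>0$, convexity and (4) give
$$\mathbb E\big[e^{-\lambda_{r+1}g/\mu}\big]\le1-(1-e^{-\lambda_{r+1}})\frac{\mathbb E[g]}{\mu}\le\exp\Big(-(1-e^{-\lambda_{r+1}})\frac{d}{k\mu}\Big)\le e^{-(\lambda_{r+1}-\lambda_r)d/\mu}.$$
Multiply by $e^{\lambda_{r+1}d/\mu}$. $\square$

**Remark.** This already gives a deterministic algorithm with $O(nmk)$ oracle calls. Take $T=1$, and in step $r=1,\dots,k$ add the element $j$ that minimizes $\sum_iw_i(S+j,r/k)$. By Lemma 9 with $\mu=1$, the total weight never increases. All objectives therefore reach $\alpha W$ if $WD(\alpha\,\|\,1-1/e)\ge\ln m$.

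### 3.2 Greedy with repairs

When $m$ is larger, the random steps alone may leave some objectives short. Repairing them could be costly, since an objective with tiny marginal values needs many elements to recover. We therefore keep every deficit below a schedule, and repair an objective as soon as it crosses the schedule.

A repair adds the best element for the objective, with marginal value $\mu$, say. This creates slack proportional to $\mu$. It also certifies that all later marginal values of the objective are at most $\mu$. The two scales cancel, so the probability of another repair is bounded away from one regardless of $\mu$.

**Algorithm 2** Greedy with repairs

```
 1: procedure GREEDY-REPAIR(f_1, ..., f_m, k, W, α, T, ε):
 2:     K = ⌈(1+ε)Tk⌉;  δ = T/K;  S = ∅
 3:     for r = 1 to K do
 4:         b_r = (1-α) W exp(T - rδ)                // the schedule
 5:         find y satisfying (4), draw j from y, and add j to S
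 6:         for i = 1 to m do
 7:             if d_i(S) > b_r then                 // a repair of i
 8:                 add to S an element j maximizing f_i(j | S)
 9:             end if
10:         end for
11:     end for
12:     return S
13: end procedure
```

Let $S_r'$ be the set just after line 5 of round $r$, and let $S_r$ be the set at the end of that round, with $S_0=\emptyset$. Note that $k\delta\le1/(1+\epsilon)$ and $b_0=(1-\alpha)We^T\ge W$.

**Lemma 10.** *We have $d_i(S_r)\le b_r$ for all $i$ and $r$. If $i$ is repaired in round $r$ by an element of marginal value $\mu$, then $\mu>0$,*
$$d_i(S_r)\le b_r-\epsilon\mu/2,\qquad\text{and}\qquad f_i(j\mid S_r)\le\mu\ \text{ for all } j.$$

*Proof.* We use induction on $r$, starting from $d_i(\emptyset)=W\le b_0$. Deficits never increase. So if $i$ is not repaired in round $r$, the test in line 7 gives $d_i(S_r)\le b_r$.

Otherwise let $d$ be the deficit just before the repair, so that $0<b_r<d\le b_{r-1}$. By (4), $\mu\ge d/k>0$. Also $b_r=e^{-\delta}b_{r-1}\ge(1-\delta)d$. Therefore
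$$b_r-d_i(S_r)\ \ge\ b_r-(d-\mu)\ \ge\ \mu-\delta d\ \ge\ (1-k\delta)\mu\ \ge\ \epsilon\mu/2.$$
The bound on the marginal values follows from the choice in line 8 and submodularity. $\square$

**Lemma 11.** *Condition on the first $r<K$ rounds, and suppose that $f_i(j\mid S_r)\le\mu$ for all $j$, where $\mu>0$. For any admissible sequence, the probability that $i$ is repaired after round $r$ is at most*
$$\exp\Big(\frac1\mu\Big(\lambda_rd_i(S_r)-\min_{r<\ell\le K}\lambda_\ell b_\ell\Big)\Big).$$

*Proof.* Put $Y_r=\exp(\lambda_rd_i(S_r)/\mu)$, and $Y_\ell=\exp(\lambda_\ell d_i(S'_\ell)/\mu)$ for $\ell>r$. The marginal values of $f_i$ remain at most $\mu$, and $d_i(S_\ell)\le d_i(S_\ell')$. By Lemma 9, $(Y_\ell)$ is a non-negative supermartingale. A repair of $i$ in round $\ell$ requires $d_i(S_\ell')>b_\ell$, that is, $Y_\ell>e^{\lambda_\ell b_\ell/\mu}$. The claim follows from the maximal inequality $\Pr[\max_\ell Y_\ell\ge z]\le Y_r/z$. $\square$

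**Lemma 12.** *The expected number of repairs of objective $i$ is at most $\frac{3e^T}{\epsilon^2}e^{-WD(\alpha\|p)}$, where $p=1-e^{-T}$.*

*Proof.* We apply Lemma 11 twice. For the first repair, take $r=0$, $\mu=1$ and $\lambda_\ell=\eta(\ell\delta)$. Lemma 5(ii) gives $\lambda_\ell b_\ell\ge\eta(T)(1-\alpha)W$. By Lemma 5(iii), the probability that $i$ is ever repaired is at most $e^{-WD(\alpha\|p)}$.

For later repairs, take $\lambda_\ell=\epsilon e^{\ell\delta-T}$ for $0\le\ell\le K$. All these numbers are at most $\epsilon$. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, we have
$$\lambda_{\ell+1}-\lambda_\ell\le\delta\lambda_{\ell+1}\le\frac{\lambda_{\ell+1}}{(1+\epsilon)k}\le\frac{1-e^{-\lambda_{\ell+1}}}{k},$$
so the sequence is admissible. The product $\lambda_\ell b_\ell$ does not depend on $\ell$.

Suppose that $i$ is repaired in round $r$ with marginal value $\mu$. By Lemmas 10 and 11, the conditional probability of another repair is at most
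$$\exp\big(-\lambda_r(b_r-d_i(S_r))/\mu\big)\le\exp(-\epsilon^2e^{-T}/2)=:\rho.$$
Hence $i$ is repaired at least $h$ times with probability at most $e^{-WD(\alpha\|p)}\rho^{h-1}$. Sum over $h\ge1$ and use $1/(1-\rho)\le1+2e^T/\epsilon^2\le3e^T/\epsilon^2$. $\square$

Since $b_K=(1-\alpha)W$, Lemma 10 shows that the output has $f_i(S)\ge\alpha W$ for all $i$. Its size is at most $K+Z$, where $Z$ is the total number of repairs. Together with Lemma 12, this proves Theorem 2.

## 4 Hardness at the threshold

We take $W$ disjoint copies of a hard instance of maximum coverage. An objective names one point in each copy and counts how many of these points are covered. In the NO case, a random objective behaves no better than the binomial experiment. The work lies in choosing few objectives, and in handling solutions that divide their budget unevenly among the copies.

### 4.1 Tools

We use Feige's theorem in a form that allows a range of budgets.

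**Theorem 13** (Feige [9]; see [10, 13] for this form). *For all $\xi>0$ and $C\ge1$ there is a constant $s$ for which the following problem is NP-hard. Given a family $\mathcal A$ of subsets of $U$, each of size at most $s$, and an integer $k_0$, distinguish between these cases:*

- *$k_0$ of the sets cover $U$;*
- *for every $\ell\le Ck_0$, any $\ell$ of the sets leave at least a $(1-1/k_0)^\ell-\xi$ fraction of $U$ uncovered.*

We may assume that $|U|\le sk_0$, since otherwise the first case is impossible. We may also assume that $k_0$ exceeds any given constant, since otherwise exhaustive search applies. The uncovered fraction in the second case is then at least $e^{-\ell/k_0}-2\xi$.

We also use expanders (see [12]). For every $\theta>0$ there is a constant $M$ such that an $M$-regular multigraph on $U$, whose non-trivial normalized eigenvalues have absolute value at most $\theta$, can be built in polynomial time. Let $\Gamma(u,1),\dots,\Gamma(u,M)$ be the neighbors of $u$.

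Say that $u$ *misjudges* $Y\subseteq U$ if the fraction of its neighbors in $Y$ is less than $|Y|/|U|-\xi$. For uniform $u$, this fraction has mean $|Y|/|U|$ and variance at most $\theta^2$. By Chebyshev's inequality, each $Y$ is misjudged by at most a $\theta^2/\xi^2$ fraction of the vertices.

Uneven budgets are handled by the following known comparison (see [4]). We include its short proof.

**Lemma 14.** *Let $X_1,\dots,X_h$ be independent Bernoulli variables whose means satisfy $q_1\cdots q_h\ge q^h$, where $q>0$. Then $\sum_rX_r$ stochastically dominates $\mathrm{Bin}(h,q)$.*

*Proof.* By lowering one mean, we may assume that the product equals $q^h$. If the means are not all $q$, then, say, $q_1<q<q_2$. Replace these two by $q$ and $q_1q_2/q$. Their product is unchanged, and their sum drops by $(q-q_1)(q_2-q)/q$. So $\Pr[X_1+X_2=2]$ is unchanged and $\Pr[X_1+X_2\ge1]$ drops. After at most $h$ replacements, every mean equals $q$. $\square$

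### 4.2 The reduction

**Parameters.** Choose $c'$ with $D(\alpha\,\|\,1-e^{-T})<c'<c$. For $\gamma\in(0,\alpha/2)$, put $q=(1-\gamma)e^{-T/(1-2\gamma)}$. As $\gamma\to0$,
$$(1-2\gamma)\,D\Big(\frac{1-\alpha}{1-2\gamma}\,\Big\|\,q\Big)\ \longrightarrow\ D(1-\alpha\,\|\,e^{-T})=D(\alpha\,\|\,1-e^{-T}).$$
Fix $\gamma$ for which the left side is less than $c'$, and let $W'=\lceil(1-2\gamma)W\rceil$. Apply the standard bound $\Pr[\mathrm{Bin}(h,q)=a]\ge e^{-hD(a/h\|q)}/(h+1)$ with $h=W'$ and $a=\lfloor(1-\alpha)W\rfloor+1$. It shows that for all sufficiently large integers $W$,
$$\Pr[\mathrm{Bin}(W',q)>(1-\alpha)W]\ge e^{-c'W}.\tag{5}$$
Set $C=T/\gamma$, $\xi=\gamma e^{-C}/3$ and $\theta=\xi\sqrt\gamma$. Take an instance from Theorem 13 and an expander on $U$ with these parameters. The constants $s$ and $M$ do not depend on $W$.

**A hitting set.** A *pattern* is a sequence $(I_1,\dots,I_W)$ of subsets of $[M]$. A vector $\mathbf z\in[M]^W$ *hits* the pattern if $z_r\in I_r$ for more than $(1-\alpha)W$ indices $r$. The pattern is *dense* if at least an $e^{-c'W}$ fraction of all vectors hit it.

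Given any collection of dense patterns, some vector hits an $e^{-c'W}$ fraction of them, by averaging. There are at most $2^{MW}$ patterns. Choosing vectors greedily, we obtain a set $H\subseteq[M]^W$ that hits every dense pattern and has
$$|H|\le\lceil MWe^{c'W}\rceil\le2MWe^{c'W}.$$
This takes time $2^{O(MW)}$.

**The instance.** Let $N=[W]\times\mathcal A$ and $k=Wk_0$. For each $u\in U$ and $\mathbf z\in H$, define
$$f_{u,\mathbf z}(S)=\big|\{r\in[W]:\ \Gamma(u,z_r)\in A\ \text{ for some }(r,A)\in S\}\big|.$$
These are coverage functions. An element belongs to only one copy $r$, so its value is at most $1$. There are $m=|U||H|$ objectives.

For restriction (a), observe that $m/k\le2sMe^{c'W}$. This is at most $e^{cW}$ for every sufficiently large constant $W$. For restriction (b), let $W$ be the larger of a sufficiently large constant and $\lceil2\ln|U|/(c-c')\rceil$. Then $2m\le4|U|MWe^{c'W}\le e^{cW}$. In both cases the reduction runs in polynomial time.

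**Completeness.** If $k_0$ sets cover $U$, select them in every copy. This uses $k$ elements and gives every objective the value $W$.

**Soundness.** Assume the second case of Theorem 13, and let $|S|\le Tk$. Suppose that $S$ has $t_rk_0$ elements in copy $r$, and that they leave $Y_r\subseteq U$ uncovered. Since $\sum_rt_r\le TW$, at most $\gamma W$ copies have $t_r>C$.

Each $Y_r$ is misjudged by at most a $\gamma$ fraction of the vertices. So some vertex $u$ misjudges $Y_r$ for at most $\gamma W$ values of $r$. Fix this $u$. There is then a set $G$ of exactly $W'$ copies $r$ for which $t_r\le C$ and $u$ does not misjudge $Y_r$.

For every $r$, let $I_r=\{z\in[M]:\Gamma(u,z)\in Y_r\}$ and $q_r=|I_r|/M$. For $r\in G$,
$$q_r\ge e^{-t_r}-3\xi\ge(1-\gamma)e^{-t_r}.$$
Consequently
$$\prod_{r\in G}q_r\ \ge\ (1-\gamma)^{W'}e^{-TW}\ \ge\ q^{W'}.$$
For uniform $\mathbf z\in[M]^W$, the events $z_r\in I_r$ are independent with probabilities $q_r$. By Lemma 14 and (5), the pattern $(I_1,\dots,I_W)$ is dense, so some $\mathbf z\in H$ hits it. More than $(1-\alpha)W$ of the points $\Gamma(u,z_r)$ are then uncovered in their copies. Thus $f_{u,\mathbf z}(S)<\alpha W$, which proves Theorem 3.

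### 4.3 The thresholds

*Proof of Corollary 4.* The hardness claims follow from Theorem 3. We use restriction (b) with $T=1$ and a uniform matroid for the matroid setting, and restriction (a) for the cardinality setting. For item 3, note that $D(\alpha\,\|\,1-e^{-T})<T$ for every $\alpha\in(0,1-e^{-T})$. The algorithm in item 1 is given by Theorem 1.

For the algorithm in item 2, let $0<\alpha<\alpha^*(c,T)$. By continuity there is $T'<T$ with $\alpha<1-e^{-T'}$ and $D':=D(\alpha\,\|\,1-e^{-T'})>c$. Choose $\epsilon\in(0,1]$ with $(1+\epsilon)T'<T$, and apply Theorem 2 with horizon $T'$. By Markov's inequality, with probability at least $1/2$,
$$\frac{|S|}{k}\le(1+\epsilon)T'+\frac1k+\frac{6e^{T'}}{\epsilon^2}e^{-(D'-c)W}.$$
Feasibility implies $k\ge W$, so the right side is at most $T$ once $W$ exceeds a constant. $\square$
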